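# A Fixed-Point Proof for Fast Global Alignment Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

The triangular global alignment kernels of Cuturi (2011) are positive definite and, for a band of order $T$, can be evaluated on time series of lengths $n$ and $m$ in $O(T\min(n,m))$ operations. We derive both properties from the recurrence that computes these kernels. After the same term is added to both of its sides, that recurrence becomes the fixed-point equation of a map which preserves positive definiteness. This replaces the auxiliary kernel, the combinatorial bijection and the resummation on which the original argument depends.

## 1. Introduction

A similarity between time series suits kernel machines if it is positive definite (p.d.) and cheap to evaluate. The Global Alignment (GA) kernel of Cuturi et al. (2007) meets the first requirement, under a condition on its local kernel, by summing over all the alignments considered in dynamic time warping. Cuturi (2011) meets the second by multiplying in a compactly supported kernel on positions, a p.d. counterpart of the band of Sakoe & Chiba (1978).

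The main result of Cuturi (2011) thus has two parts: the kernel is fast to compute and vanishes on series of very different lengths (his Theorem 1), and it is p.d. (his Remark 1). The first part is an elementary count. The difficulty lies in the second, which is obtained by invoking Theorem 1 of Cuturi et al. (2007). That theorem is proved by comparing all the ways of stretching two series through repetitions of their entries.

This is the simplest earlier proof known to us, and later work continues to rely on it (Blondel et al., 2021; Cho & Jang, 2026). The mapping kernel criterion of Shin & Kuboyama (2008), extended to infinite sums by Shin (2011), does not apply directly, because alignments are not transitive (Cuturi, 2011, Lemma 2). Király & Oberhauser (2016, §6.2) obtain positive definiteness for a modified kernel. Tanaka (2026) shows that the condition of Cuturi et al. is also necessary. We know that last work only through the account of Cho & Jang (2026), and have not compared its arguments with ours.

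We prove both parts of the result without assuming anything about alignment kernels. The simplification concerns positive definiteness: for the operation count we keep Cuturi's observation and only trim its bookkeeping. Section 2 recalls the kernel and its recurrence, Section 3 rewrites the recurrence as a fixed-point equation, and Section 4 deduces the theorem. Section 5 compares the two proofs.

## 2. Review of GA Kernels and Their Recurrence

A kernel is a symmetric real function of two arguments. It is p.d. if all its Gram matrices are positive semidefinite. Our proof uses one outside fact: *sums, pointwise products and pointwise limits of p.d. kernels are p.d.* (Berg et al., 1984, §3.1).

### 2.1. Alignments and Position Kernels

Let $\mathcal X^*$ be the set of finite series with values in a set $\mathcal X$, including the empty series $\varnothing$. Write $|\mathbf x|$ for the length of $\mathbf x$, and $\mathbf x'$ for $\mathbf x$ with its last entry removed, with $\varnothing'=\varnothing$.

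Fix a kernel $\kappa$ on $\mathcal X$ and a kernel $\omega$ on the positive integers. The local kernel of Cuturi (2011) is $\tau^{-1}(\omega\otimes\kappa)$, where $\tau^{-1}(t)=t/(1-t)$ is defined on $[0,1)$. We therefore assume, as he does, that

$$0\le\omega(i,j)\,\kappa(x,y)<1\qquad\text{for all } i,j,x,y. \tag{1}$$

Remark 1 below allows negative values as well.

An alignment of $\mathbf x=(x_1,\dots,x_n)$ and $\mathbf y=(y_1,\dots,y_m)$, where $n,m\ge1$, is a path from $(1,1)$ to $(n,m)$ with steps $(1,0)$, $(0,1)$ and $(1,1)$. With $\mathcal A(n,m)$ the set of these paths, the GA kernel is

$$k_{\rm GA}(\mathbf x,\mathbf y)=\sum_{\pi\in\mathcal A(n,m)}\ \prod_{(i,j)\in\pi}\tau^{-1}\big(\omega(i,j)\kappa(x_i,y_j)\big). \tag{2}$$

### 2.2. Removing the Last Cell

Define two kernels on $\mathcal X^*$:

$$\chi(\mathbf x,\mathbf y)=\begin{cases}\omega(n,m)\,\kappa(x_n,y_m)&\text{if }n,m\ge1,\\0&\text{otherwise,}\end{cases}\qquad E(\mathbf x,\mathbf y)=\mathbf 1_{\mathbf x=\varnothing}\,\mathbf 1_{\mathbf y=\varnothing}.$$

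Extend $k_{\rm GA}$ to a kernel $K$ on $\mathcal X^*$ by setting $K=E$ whenever an argument is empty. For nonempty $\mathbf x,\mathbf y$ we then have the recurrence of Cuturi et al. (2007),

$$K(\mathbf x,\mathbf y)=\frac{\chi(\mathbf x,\mathbf y)}{1-\chi(\mathbf x,\mathbf y)}\Big[K(\mathbf x',\mathbf y)+K(\mathbf x,\mathbf y')+K(\mathbf x',\mathbf y')\Big]. \tag{3}$$

Indeed, the fraction is the factor that the last cell $(n,m)$ contributes to every term of (2). If $n=m=1$, this is the only cell and the bracket equals $1$. Otherwise, removing it leaves an arbitrary alignment ending at $(n-1,m)$, $(n,m-1)$ or $(n-1,m-1)$, where an endpoint with a zero coordinate contributes nothing.

## 3. On the Recurrence as a Fixed-Point Equation

The bracket in (3) contains three of the four terms in the expansion of an inner product $\langle a+a',\,b+b'\rangle$. We supply the fourth. For any real function $F$ on $\mathcal X^*\times\mathcal X^*$, let

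$$\Phi(F)(\mathbf x,\mathbf y)=E(\mathbf x,\mathbf y)+\chi(\mathbf x,\mathbf y)\Big[F(\mathbf x,\mathbf y)+F(\mathbf x',\mathbf y)+F(\mathbf x,\mathbf y')+F(\mathbf x',\mathbf y')\Big]. \tag{4}$$

### 3.1. Convergence of the Iterates

**Lemma 1.** *The functions $K_0=0$, $K_{r+1}=\Phi(K_r)$ converge pointwise to $K$.*

*Proof.* If an argument is empty, the equation $F=\Phi(F)$ reads $F=E$. Otherwise, solving it for $F(\mathbf x,\mathbf y)$ shows that it is equivalent to (3) with $F$ in place of $K$. Hence $K$ is a fixed point of $\Phi$, and it is the only one by induction on $|\mathbf x|+|\mathbf y|$.

Since $\chi\ge0$, the map $\Phi$ preserves pointwise inequalities. Applying it repeatedly to $K_0\le K_1$ and $K_0\le K$ gives $K_r\le K_{r+1}\le K$. The iterates therefore have a finite pointwise limit. Passing to the limit in (4) shows that this limit is a fixed point, so it is $K$. ∎

### 3.2. Preservation of Positive Definiteness

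**Lemma 2.** *If $\omega$, $\kappa$ and $F$ are p.d., then so is $\Phi(F)$.*

*Proof.* The bracket in (4) is symmetric. Its quadratic form at points $\mathbf u_1,\dots,\mathbf u_p$ with coefficients $c_1,\dots,c_p$ is the quadratic form of $F$ at $\mathbf u_1,\dots,\mathbf u_p,\mathbf u'_1,\dots,\mathbf u'_p$ with coefficients $c_1,\dots,c_p,c_1,\dots,c_p$. Hence the bracket is p.d.

The kernel $\chi$ is a product of p.d. kernels extended by zero, and $E$ has the form $e(\mathbf x)e(\mathbf y)$, so both are p.d. Closure under products and sums completes the proof. ∎

## 4. Fast and Positive Definite GA Kernels

### 4.1. The Main Theorem

As in Cuturi (2011), an evaluation of $\omega$ or $\kappa$ counts as one operation.

**Theorem 1** (Cuturi, 2011, Theorem 1 and Remark 1). *Let $k_{\rm GA}$ be the GA kernel with local kernel $\tau^{-1}(\omega\otimes\kappa)$.*

*(a) Suppose that, for an integer $T\ge1$, $\omega(i,j)=0$ whenever $|i-j|\ge T$. Then $k_{\rm GA}(\mathbf x,\mathbf y)=0$ whenever $|n-m|\ge T$, and $k_{\rm GA}(\mathbf x,\mathbf y)$ can always be evaluated in $O(T\min(n,m))$ operations.*

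*(b) If $\omega$ and $\kappa$ are p.d., then $k_{\rm GA}$ is p.d.*

*Proof.* (a) For $i,j\ge1$, let $M_{i,j}$ be the value of $K$ on the prefixes of $\mathbf x$ and $\mathbf y$ of lengths $i$ and $j$. By (3), $M_{i,j}$ has $\omega(i,j)$ as a factor, so it is zero when $|i-j|\ge T$. Taking $(i,j)=(n,m)$ gives the first claim.

These zeros and the boundary values need not be computed or stored. Each row and each column has at most $2T-1$ other entries, so at most $(2T-1)\min(n,m)$ entries remain. In lexicographic order, (3) yields each of them in $O(1)$ operations.

(b) The kernel $K_0=0$ is p.d., so every $K_r$ is p.d. by Lemma 2. Their limit, which is $K$ by Lemma 1, is therefore p.d., and so is its restriction $k_{\rm GA}$. ∎

Part (a) covers every compactly supported Toeplitz kernel of order $T$, since such a kernel has the form $\omega(i,j)=\psi(|i-j|)$ with $\psi(q)=0$ for $q\ge T$. It also includes the case $|n-m|=T$, which the original statement leaves out.

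The next remark is not needed in the setting of Cuturi (2011). It shows that the method does not depend on the sign of the local kernel.

**Remark 1.** *Theorem 1 remains true if (1) is weakened to $|\omega(i,j)\kappa(x,y)|<1$, with $\tau^{-1}(t)=t/(1-t)$ on $(-1,1)$.*

*Proof.* The sign was used only to show that $K_r\to K$. We prove this instead by induction on $|\mathbf x|+|\mathbf y|$. If an argument is empty, then $K_r(\mathbf x,\mathbf y)=K(\mathbf x,\mathbf y)$ for $r\ge1$. Otherwise the error $e_r=(K_r-K)(\mathbf x,\mathbf y)$ satisfies

$$e_{r+1}=\chi(\mathbf x,\mathbf y)\,(e_r+d_r),$$

where $d_r$ is the sum of the errors at the three shorter pairs and tends to $0$. Put $q=|\chi(\mathbf x,\mathbf y)|<1$. Given $\delta>0$, choose $R$ with $|d_r|\le\delta$ for $r\ge R$. Then $|e_r|\le q^{r-R}|e_R|+\delta/(1-q)$ for $r>R$. As $\delta$ is arbitrary, $e_r\to0$. ∎

### 4.2. The Triangular Kernel

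It remains to check that one position kernel can satisfy the hypotheses of both (a) and (b). With $I_i=\{i,\dots,i+T-1\}$, the classical identity

$$\omega(i,j)=\Big(1-\frac{|i-j|}{T}\Big)_+=\frac1T\sum_{s\ge1}\mathbf 1_{I_i}(s)\,\mathbf 1_{I_j}(s)$$

expresses the triangular kernel as an inner product. It is thus p.d., and it vanishes for $|i-j|\ge T$. Both parts of Theorem 1 apply when it is paired with any p.d. kernel $\kappa$ with values in $[0,1)$. Taking $\kappa$ to be half a Gaussian kernel gives the triangular GA kernel used in Cuturi's experiments.

## 5. Discussion

**Comparison with the earlier proof.** The original route to part (b) regards each series as taking values in $\mathbb N\times\mathcal X$ and applies Theorem 1 of Cuturi et al. (2007). The proof of that theorem proceeds as follows:

1. It attaches to each series the infinite family of series obtained by repeating its entries.
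2. It builds an auxiliary p.d. kernel on series, which is a product of local terms for equal lengths and zero otherwise.
3. It sums that kernel over all pairs drawn from the two infinite families.
4. It puts the pairs of equal length in bijection with alignments that carry a multiplicity on each cell.
5. It rearranges the sum and evaluates a geometric series at each cell to recover (2).

Recurrence (3) is then established separately, for computation. In the proof above, that recurrence replaces all five steps. Alignments are never used after (3), and the only limit in the proof of Theorem 1 is that of a bounded increasing sequence of real numbers.

The 2007 theorem is itself a consequence. Suppose that $\ell$ and $\kappa=\ell/(1+\ell)$ are p.d. Then $0\le\kappa(x,x)<1$, so $|\kappa|<1$ by the Cauchy–Schwarz inequality. Remark 1 with $\omega\equiv1$ shows that the GA kernel with local kernel $\tau^{-1}\kappa=\ell$ is p.d.

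**Origin of the ideas.** The change of variable $\ell\mapsto\ell/(1+\ell)$ is due to Cuturi et al. (2007). The fourth term in (4) corresponds to the simultaneous repetitions in their proof, and unrolling our iteration would produce partial sums of their series.

Deducing positivity of a solution from an operator that preserves a cone is classical in the theory of Lyapunov and Stein equations (Schneider, 1965). Fixed-point iteration is also a standard way to compute random walk kernels on graphs (Vishwanathan et al., 2010). The contribution here is to observe that the GA recurrence, read as one equation on all pairs of series, has this form, so that no expansion needs to be constructed.

## References

Berg, C., Christensen, J.P.R., and Ressel, P. *Harmonic Analysis on Semigroups*. Springer, 1984.

Blondel, M., Mensch, A., and Vert, J.-P. Differentiable divergences between time series. In *Proceedings of AISTATS*, pp. 3853–3861, 2021.

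Cho, Y. and Jang, J. Better than a perfect match? When soft-DTW divergences reward distortion. arXiv:2612.28056, 2026.

Cuturi, M. Fast global alignment kernels. In *Proceedings of ICML*, pp. 929–936, 2011.

Cuturi, M., Vert, J.-P., Birkenes, Ø., and Matsui, T. A kernel for time series based on global alignments. In *Proceedings of ICASSP*, volume II, pp. 413–416, 2007. arXiv:cs/0610033.

Király, F.J. and Oberhauser, H. Kernels for sequentially ordered data. arXiv:1601.08169, 2016.

Sakoe, H. and Chiba, S. Dynamic programming algorithm optimization for spoken word recognition. *IEEE Transactions on Acoustics, Speech, and Signal Processing*, 26:43–49, 1978.

Schneider, H. Positive operators and an inertia theorem. *Numerische Mathematik*, 7:11–17, 1965.

Shin, K. Mapping kernels defined over countably infinite mapping systems and their application. In *Proceedings of ACML*, PMLR 20:367–382, 2011.

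Shin, K. and Kuboyama, T. A generalization of Haussler's convolution kernel: mapping kernel. In *Proceedings of ICML*, pp. 944–951, 2008.

Tanaka, 2026. Cited as reported in Cho & Jang (2026, §8).

Vishwanathan, S.V.N., Schraudolph, N.N., Kondor, R., and Borgwardt, K.M. Graph kernels. *Journal of Machine Learning Research*, 11:1201–1242, 2010.
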